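# The Price of Real Examples: Optimal Sample Selection for SPHINX on Independent Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

SPHINX learns a view definition by asking a user to label examples from the source data, and it chooses them with heuristics based on catalog statistics. We determine how far any such heuristic can go in one model. The source is a single table of $N\ge p$ independent rows with $p$ independent selection predicates. The target is a random conjunction of $k$ predicates with known filter factors.

For fixed $k$ we find the optimal number of questions, including the leading constant, in two settings. The first allows finitely many filter factors, each shared by a constant fraction of the predicates, and assumes $\ln N=p^{o(1)}$. The second has a common filter factor $\theta$ and allows every size $\ln N=p^{\beta+o(1)}$, $0\le\beta\le1$. For a common filter factor and growing $k$, the optimum is $\Theta\big(\theta^{-k}\log\frac{p}{k^2\ln N}+k\log p\big)$ when $k+\ln p\ll\ln N\ll p/k^2$. The lower bounds hold for strategies that read the whole table and have unlimited computing time.

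## 1. Introduction

People who cannot write a query can usually tell whether a record belongs in its result. The SPHINX system of Barbançon and Miranker [2] builds on this. It derives a set of potential predicates from one example supplied by the user. It then asks for the labels of further examples until all remaining conjunctions of those predicates define the same view.

The examples must exist in the source, and the most useful ones are often missing. SPHINX therefore relies on heuristics. Its authors test them against an omniscient user and a random one, and report that the effort follows the size of the target query. Their experiments leave open how much a better heuristic could save.

Consider a wide product table of polynomial size with $p$ independent predicates. Half of the predicates hold on one row in two, and the others hold on one row in fifty. The target uses one predicate of each kind. A user who knows the target can make the system converge with about $\log_2p$ examples. Showing the rows in table order takes about $100\log_2p$. We prove that the best possible strategy takes about $17.6\log_2p$.

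The difficulty lies in the lower bound. A strategy sees the whole table before choosing, so its rows are not random, and it can prescribe about $\ln N$ entries of each one. We show that this freedom does not change the rate of positive answers until a sharply determined moment. Matching strategies show that the freedom becomes useful at exactly that moment.

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 gives the lemma behind the sharp lower bounds. Section 5 determines the effect of the filter factors, the size of the source and the size of the query. Section 6 concludes. The proofs are in the Appendix.

## 2. Related Work

SPHINX extends the Version Spaces algorithm [13], and later systems infer joins through a similar dialogue [3]. Its omniscient user is a teacher in the sense of Goldman and Kearns [7]. For arbitrary data, Bshouty et al. [4] come within a factor $p$ of the optimal worst-case number of questions. Bshouty and Makhoul [5] bound the ratio through the degree of the Hasse diagram, and Dasgupta [6] gives a logarithmic ratio for the average case. These results compare a strategy with the optimum. We compute the optimum. Recent comparisons of pools with synthesized queries [15,19] concern approximate learning of classes such as halfspaces.

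The closest results come from group testing [1]. A row tests the set of predicates that it violates. For fixed $k$, two extremes are classical. If every test is available, about $k\log_2p$ adaptive tests are necessary and sufficient [8]. If the tests are random and cannot be chosen, the number is about $k\log_2p/h(\theta^k)$, where $h$ is the binary entropy [10]. To our knowledge, the optimum was not known for tests chosen adaptively from a random pool. Theorem 2 gives the whole curve between these extremes, together with the price of SPHINX's stronger stopping rule.

Several tools are borrowed. The counting of rival queries under random tests follows [10], and the scoring of single predicates follows Malyutov and Mateev [11]. Lemma 2 is a standard argument about submodular functions [16]. Lemma 4 is a version of Triesch's hypergraph search [17] with separate budgets for the two answers. Lemma 3 applies the deletion method of Rödl, Ruciński and Janson [9,14] at every node of a decision tree. The intuition that limited advice amounts to fixing a few coordinates also appears in Unruh's work on random oracles [18].

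## 3. Query Discovery on Independent Attributes

Logarithms are binary unless written $\ln$. We put $\ell=\log p$ and $[k]=\{1,\dots,k\}$. The abbreviation w.h.p. means with probability $1-o(1)$ as $p\to\infty$.

### 3.1 Source and Target

Feature $j$ is the predicate stating that attribute $j$ has the same value as in the user's initial example. Its *filter factor* is the probability that a row satisfies it.

**Definition:** *Independent table*

An independent table has $N$ rows $x^1,\dots,x^N\in\{0,1\}^p$. All entries are independent, and entry $j$ of a row is 1 with probability equal to the filter factor of feature $j$.

Independence is the usual assumption of query cost models. It is our assumption here, and [2] does not make it. We write $\theta_{\max}$ for the largest filter factor in the table, and put $\lambda=\log(1/\theta_{\max})$.

**Definition:** *Target, type*

A target is a set $T$ of $k$ features. A row is *positive* if it satisfies all of them, and *negative* otherwise. We sort $T$ by filter factor, breaking ties by index, so that its features occupy *positions* $1,\dots,k$. Their filter factors $(\theta_1,\dots,\theta_k)$ form the *type* of $T$.

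The target is uniform in the family $\mathcal T$ of all sets of a given type, independently of the table. For $U\subseteq[k]$ put $\theta_U=\prod_{i\in U}\theta_i$, and put $\theta_*=\theta_{[k]}$.

**Standing assumptions.** Except in Section 5.3:

- The filter factors come from a fixed finite subset of $(0,1)$, and each is shared by $\Omega(p)$ features.
- The type is fixed, so that $|\mathcal T|=\Theta(p^k)$.
- $N\ge p$, and $\ln N=p^{\beta+o(1)}$ for a fixed $\beta\in[0,1]$.

Tables of polynomial or quasi-polynomial size have $\beta=0$.

### 3.2 Strategies

A *strategy* knows the table and the type. It asks adaptively for the labels of rows, and it may use random coins.

**Definition:** *Identification, vetting*

A strategy *identifies* the target if it outputs $T$. It *vets* the target once all conjunctions of features that agree with the answers, of any size, select the same rows of the table.

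Vetting is the guarantee that SPHINX offers on convergence. The type may guide the questions, but the guarantee does not rely on it.

**Definition:** *Cost*

A task has cost $c$ if the following holds for every $\varepsilon>0$. Some strategy completes it w.h.p. within $(c+\varepsilon)\ell$ questions, and every strategy has probability $o(1)$ of completing it within $(c-\varepsilon)\ell$ questions.

### 3.3 Two Baselines

An *oracle* is a strategy that is told $T$. The *blind* strategy asks the rows in table order. It differs from the random user of [2], who is handed positive and negative examples in equal proportion. Lemma 1 shows that vetting needs many positive examples, and gives the costs of both baselines.

**Lemma 1:**

(a) Fix $\varepsilon>0$. W.h.p., every set of labeled rows that vets the target contains at least $((1-\beta)/\lambda-\varepsilon)\ell$ positive rows, and their common features are exactly $T$.

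(b) Vetting has cost $(1-\beta)/\lambda$ for oracles, and cost $1/(\theta_*\lambda)$ for the blind strategy.

## 4. Limits of Sample Selection

### 4.1 Weighing Positive and Negative Examples

For $B\subseteq[k]$ and $n\ge0$, define

$$g(B)=\frac{h(\theta_B)}{\theta_B}=\log\frac1{\theta_B}+\frac{1-\theta_B}{\theta_B}\log\frac1{1-\theta_B},\qquad f_n(B)=|B|-n\,g(B),$$

with $g(\emptyset)=0$. The quantity $g(B)$ is the evidence collected, per positive example, against a query that differs from $T$ at positions $B$. The first term comes from the positive example itself. The second comes from the negative examples met while waiting for it, and is at most $\log e$. After random rows have produced $n\ell$ positive answers, about $p^{f_n(B)}$ such queries remain.

Lemma 2 shows that the dominant set of differing positions shrinks in stages.

**Lemma 2:**

The function $g$ is strictly increasing and submodular. There are numbers $0=n_0<n_1<\dots<n_m<n_{m+1}=1/\lambda$ and sets $[k]=U_1\supsetneq\dots\supsetneq U_{m+1}=\emptyset$ such that $U_i$ is the unique maximizer of $f_n$ for $n_{i-1}<n<n_i$. No $U_i$ separates two positions with equal filter factors.

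### 4.2 The Rate of Positive Answers

Lemma 3 is the main step. Suppose that queries disjoint from $T$ outnumber all others by a factor larger than $p^\beta$. Then no strategy can raise or lower the rate of positive answers.

**Lemma 3:**

Fix $n>0$ such that $f_n([k])>f_n(B)+\beta$ for every $B\subsetneq[k]$. Put $t=\lfloor n\ell/\theta_*\rfloor$. W.h.p. the table has the following property, uniformly over deterministic strategies that ask $t$ distinct rows. For all but an $o(1)$ fraction of the targets, and for every $s\le t$, the number of positives among the first $s$ answers is within $\ell^{2/3}$ of $\theta_*s$.

The proof attaches a small set of exceptional features to every possible history. Outside that set, the remaining targets overlap little. This prevents the next row from being biased. It also makes the target unlikely to meet the next exceptional set, so the argument can continue.

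## 5. Optimal Sample Selection

### 5.1 Effect of the Filter Factors

Theorem 1 settles the case $\beta=0$. There it is optimal to sample at random among the rows that satisfy the predicates already identified.

**Theorem 1:**

Under the standing assumptions with $\beta=0$, and in the notation of Lemma 2, the costs of identification and vetting are respectively

$$\sum_{i=1}^{m}\frac{n_i-n_{i-1}}{\theta_{U_i}}\qquad\text{and}\qquad\sum_{i=1}^{m+1}\frac{n_i-n_{i-1}}{\theta_{U_i}}.$$

In the example of Section 1 we have $n_1\approx0.1645$, $n_2=1/2$ and $n_3=1$. The rates of positive answers in the three stages are $1/100$, $1/2$ and $1$. The cost of vetting is about $17.6$.

For $k=1$, identification costs $1/h(\theta_1)$. This is the reciprocal of the information gain, in bits, by which SPHINX ranks predicates. For larger targets the individual gains do not determine the cost. The types $(0.1,0.1)$ and $(0.9,0.9)$ have equal gains, but their identification costs are about $24.8$ and $2.85$.

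### 5.2 Effect of the Size of the Source

A larger table lets the strategy prescribe a row on a whole shortlist of features. Lemma 4 shows how to search such a list while controlling the mix of answers.

**Lemma 4:**

Let $\mathcal L$ be a known family of $k$-subsets of a set $J$, with $T\in\mathcal L$. Suppose that a row with any pattern on $J$ can be asked. If positive integers $a,b$ satisfy $\binom{a+b}{a}\ge(2a+2b)^k|\mathcal L|$, then $T$ can be found with at most $a$ positive and $b$ negative answers.

Now let all filter factors equal $\theta$. Put

$$I_k=h(\theta^k),\qquad I_1=h(\theta^k)-\theta h(\theta^{k-1}),\qquad \tau=\min\Big\{\frac{1-\beta}{I_1},\ \frac{k-\beta}{I_k}\Big\}.$$

After $\tau\ell$ random questions, either the plausible features or the plausible queries number about $p^\beta$. In units of $\ell$, the information and the positive examples still missing at that time are

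$$R=k-\tau I_k,\qquad P=\frac{1-\beta}{\lambda}-\theta^k\tau .$$

Let $F(u,v)=(u+v)\,h\big(\frac u{u+v}\big)$, with $F(0,0)=0$, and put

$$\Phi=\min\{u+v:\ u,v\ge0,\ u\ge P,\ F(u,v)\ge R\}.$$

**Theorem 2:**

Under the standing assumptions, with all filter factors equal to $\theta$ and any $\beta\in[0,1]$, identification has cost $\tau+R$ and vetting has cost $\tau+\Phi$.

The two costs coincide exactly when $P\le R/2$. Otherwise our strategy deliberately asks unbalanced questions, giving up information to obtain the positive examples that vetting requires.

| $\beta$ | 0 | 0.1 | 0.25 | 0.5 | 0.75 | 1 |
|---|---|---|---|---|---|---|
| Blind vetting | 8 | 8 | 8 | 8 | 8 | 8 |
| Optimal vetting | 5.83 | 5.59 | 5.31 | 4.65 | 3.83 | 3 |
| Optimal identification | 5.52 | 5.44 | 5.31 | 4.65 | 3.83 | 3 |
| Oracle vetting | 1 | 0.9 | 0.75 | 0.5 | 0.25 | 0 |

Table 1 – Costs for $k=3$ and $\theta=1/2$

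### 5.3 Effect of the Size of the Query

Theorem 3 lets $k$ grow, and determines the optimum up to a constant factor.

**Theorem 3:**

For each $\theta\in(0,1)$ there are constants $c,C,C_0>0$ with the following property. Let all filter factors equal $\theta$, and suppose that $\ln N\ge C_0(k+\ln p)$ and $p\ge C_0k^2\ln N$. Put

$$Q=\theta^{-k}\log\frac{p}{k^2\ln N}+k\log p .$$

Some strategy vets the target within $CQ$ questions with probability at least $0.9$. No strategy vets it within $cQ$ questions with probability above $1/2$.

The blind strategy needs only $O(\theta^{-k}\log p)$ questions here. By a union bound, that many rows are likely to include a positive row violating each $j\notin T$, and, for each $j\in T$, a row violating $j$ and no other feature of $T$. Hence, if also $k^2\ln N\le p^{1-\varepsilon}$ for a fixed $\varepsilon>0$, sample selection saves at most a constant factor.

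## 6. Conclusion

On independent attributes, the effort of the user does follow the size of the query, as observed in [2]. In the range of Theorem 3 the dependence is exponential, and no heuristic can remove it. For fixed queries, Theorems 1 and 2 locate the best strategy exactly between the oracle and the blind baseline.

Our results are asymptotic. They concern selections on one table, and the matching strategies use the type of the target. We leave open the exact cost for unequal filter factors when $\beta>0$, the leading constant for growing $k$, and the effect of joins and correlated attributes.

## Appendix

### Conventions

We use three standard estimates.

- *Chernoff.* A binomial variable $Z$ with mean $M$ satisfies $\Pr(|Z-M|>\delta M)\le2e^{-\delta^2M/3}$ for $0<\delta\le1$.
- *McDiarmid* [12]. Let $W$ be a function of independent variables, where changing variable $j$ changes $W$ by at most $c_j$. Then $\Pr(W-\mathbb EW>y)\le\exp(-2y^2/\sum_jc_j^2)$ for $y>0$.
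- *Binomial coefficients.* $2^{F(a,b)}/(a+b+1)\le\binom{a+b}a\le2^{F(a,b)}$.

In lower bounds we fix the coins of the strategy. We assume that it never repeats a row, and that it goes on asking new rows after it has finished. Extra answers do not undo vetting.

**Drawing rows.** To *draw* a row with a given property is to read unread rows in table order until one has it. We analyze an infinite supply of rows, and count it as a failure if more than $N$ are read. A drawn row is then a fresh row conditioned on the property.

Every property we use has probability at least $N^{-1/2}$. This holds in particular for any pattern on at most $c_1\ln N$ features, where $c_1>0$ depends only on the filter factors. Thus $O(\ell)$ draws read $O(\ell\sqrt N)=o(N)$ rows in expectation, and succeed w.h.p.

**The closing step.** A feature *survives* if it holds on all positive rows asked so far. Suppose that $T$ is known and that at most $c_1\ln N$ features survive. Draw and ask a row that satisfies $T$ and violates all other survivors. Then, for each $j\in T$, draw and ask a row that satisfies $T\setminus\{j\}$ and violates $j$. After these $k+1$ questions only $T$ agrees with the answers.

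**Rivals.** A *$B$-rival* is a set $T'\in\mathcal T$ that agrees with all answers, and such that $T\setminus T'$ consists of the features at positions $B$. The only $\emptyset$-rival is $T$.

Let $\Lambda(B)$ be the probability that all answers are unchanged when the columns at positions $B$ are replaced by fresh ones. Let $a$ count the positive rows asked. Let $b_B$ count the negative rows asked that satisfy all features of $T$ outside positions $B$. Then

$$\Lambda(B)=\theta_B^{\,a}(1-\theta_B)^{b_B}.\tag{1}$$

Suppose that $a=n\ell+o(\ell)$ and $b_B=(1/\theta_B-1)n\ell+o(\ell)$. Then $\Lambda(B)=p^{-ng(B)+o(1)}$. Suppose also that, on the rows asked, the columns outside $T$ have their original joint distribution and are independent of those in $T$. Given the columns of $T$, the expected number of $B$-rivals is at most $p^{|B|}\Lambda(B)$. By Markov's inequality, w.h.p.

$$\#\{B\text{-rivals}\}\le p^{f_n(B)+o(1)}.\tag{2}$$

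### Lemma 1

**Proof:**

(a) The conjunction of the survivors always agrees with the answers. Except with probability

$$p\exp\big(-N\theta_*(1-\theta_{\max})\big),\tag{3}$$

each feature outside $T$ is violated by some positive row of the table. In that case vetting forces the survivors to be exactly $T$.

Let $a=\lfloor((1-\beta)/\lambda-\varepsilon)\ell\rfloor$, which we may assume nonnegative. Fix $a$ rows, and count their common features of filter factor $\theta_{\max}$. This count is binomial with mean $\Omega(p^{\beta+\varepsilon\lambda})$. There are at most $N^a\le\exp(p^{\beta+o(1)})$ choices of rows. By Chernoff's bound, w.h.p. every choice has more than $k$ common features. So $a$ positive rows are not enough.

(b) Part (a) gives the lower bound for oracles. For the upper bound, draw and ask $\lceil((1-\beta)/\lambda+\varepsilon)\ell\rceil$ rows satisfying $T$. W.h.p. at most $k+p^{\beta-\varepsilon\lambda/2}=o(\ln N)$ features survive, and the closing step applies.

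The first $(1+\varepsilon)\ell/(\theta_*\lambda)$ rows of the table w.h.p. contain at least $(1+\varepsilon/2)\ell/\lambda$ positives and show every pattern on $T$. W.h.p. no feature outside $T$ survives them, so the target is vetted.

The first $(1-\varepsilon)\ell/(\theta_*\lambda)$ rows w.h.p. contain at most $(1-\varepsilon/2)\ell/\lambda$ positives. Then $\Omega(p)$ features outside $T$ survive independently, each with probability at least $p^{-1+\varepsilon/2}$. W.h.p. one of them survives, and by (a) the target is not vetted. ■

### Lemma 2

**Proof:**

Let $X_1,\dots,X_k$ be independent bits with means $\theta_1,\dots,\theta_k$, and let $Y$ be their conjunction. Then $\theta_*g(B)$ is the conditional entropy $H(Y\mid X_{[k]\setminus B})$. For $i\notin B$ put $A=[k]\setminus(B\cup\{i\})$. By independence,

$$\theta_*\big(g(B\cup\{i\})-g(B)\big)=I(X_i;Y\mid X_A)=I(X_i;Y,X_A).$$

This mutual information is positive, and it does not increase as $B$ grows. So $g$ is strictly increasing and submodular.

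Let $n<n'$, let $U$ maximize $f_n$, and let $U'$ maximize $f_{n'}$. Then

$$0\ge f_n(U\cup U')-f_n(U)\ge f_n(U')-f_n(U\cap U')\ge f_{n'}(U')-f_{n'}(U\cap U')\ge0.$$

The third inequality is strict unless $U'\subseteq U$. Hence $U'\subseteq U$. It follows that the maximizer is unique except at finitely many $n$, and that it shrinks at each of them.

Near $n=0$ the maximizer is $[k]$. Near $n=1/\lambda$ it is $\emptyset$, because $g(B)>|B|\lambda$ for $B\ne\emptyset$. Finally, a unique maximizer is invariant under exchanging two positions with equal filter factors. ■

### Lemma 3

**Proof:**

Choose $\eta>0$ with $f_n([k])\ge f_n(B)+\beta+\eta$ for all $B\subsetneq[k]$. Taking $|B|=k-1$ shows that $\beta<1$.

A *history* $\omega$ is a sequence of $s\le t$ distinct row indices, each with a proposed answer. It is defined without reference to the table or to a strategy. If $a$ of its answers are positive, put $\pi(\omega)=\theta_*^a(1-\theta_*)^{s-a}$. Let

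$$d=\lceil2(t+1)\ln(2N)\rceil=p^{\beta+o(1)}.$$

There are at most $(2N)^{t+1}\le e^{d/2}$ histories.

For $z\in\{0,1\}^k$, let $\mu(z)$ be the probability that a random row shows pattern $z$ on a set in $\mathcal T$. For $T\in\mathcal T$, let $D_{\omega,z}(T)$ be the number of rows of $\omega$ showing $z$ on $T$, minus $s\mu(z)$. Say that $T$ *fits* $\omega$ if it gives the answers of $\omega$ and $|D_{\omega,z}(T)|\le\ell^{2/3}$ for all $z$. This depends only on the columns of $T$ in the rows of $\omega$.

*Step 1: few overlaps in expectation.* A *collision* for $\omega$ is an ordered pair of intersecting sets in $\mathcal T$, possibly equal, that both fit $\omega$. If $T$ fits $\omega$, then (1) gives

$$\Lambda(B)=2^{-s\theta_*g(B)+O(\ell^{2/3})},\qquad\Lambda([k])=\pi(\omega).$$

Since $s\theta_*\le n\ell$, for every $B\subsetneq[k]$ we get

$$p^{|B|}\Lambda(B)\le\pi(\omega)\,p^{|B|+n(g([k])-g(B))+o(1)}\le\pi(\omega)\,p^{k-\beta-\eta+o(1)}.$$

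A fixed $T$ fits $\omega$ with probability at most $\pi(\omega)$. Condition on its columns, and sum over $B$ and $T$. The expected number of collisions is at most $\pi(\omega)^2p^{2k-\beta-\eta+o(1)}$, uniformly in $\omega$. For large $p$ this is at most $M_\omega/e$, where

$$M_\omega=\pi(\omega)^2p^{2k-\beta-\eta/2}.$$

We record that

$$\sqrt{dM_\omega}=\pi(\omega)\,p^{k-\eta/4+o(1)}.\tag{4}$$

*Step 2: exceptional features.* We claim that w.h.p. every history has a set $E_\omega$ of at most $2kd$ features such that at most $M_\omega$ collisions avoid $E_\omega$.

Suppose that $\omega$ has no such set. Choosing collisions one after another gives more than $M_\omega^d$ sequences of $d$ collisions on pairwise disjoint sets of features. Distinct columns are independent, so the expected number of such sequences is at most $(M_\omega/e)^d$. By Markov's inequality, $\omega$ fails with probability at most $e^{-d}$. A union bound proves the claim.

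Let $E_\omega$ be the first suitable set in a fixed order, or the set of all features if none exists. Let $\mathcal A_\omega$ consist of those $T\in\mathcal T$ that fit $\omega'$ and avoid $E_{\omega'}$ for every prefix $\omega'$ of $\omega$. The prefixes include the empty history and $\omega$ itself. The family $\mathcal A_\omega$ depends only on the rows of $\omega$. Let $\deg_\omega(j)$ count its members that contain $j$. Then

$$\sum_j\deg_\omega(j)^2=\sum_{T,T'\in\mathcal A_\omega}|T\cap T'|\le kM_\omega.\tag{5}$$

*Step 3: no next row is biased.* Take a history $\omega$ of length less than $t$, a row index $r$ not in $\omega$, and a pattern $z$. Put

$$W_{\omega,r,z}=\sum_{T\in\mathcal A_\omega}D_{\omega,z}(T)\,\big(\mathbf 1[x^r\text{ shows }z\text{ on }T]-\mu(z)\big).$$

Given the rows of $\omega$, this sum has mean zero. Changing entry $j$ of $x^r$ changes it by at most $\ell\deg_\omega(j)$. By (5) and McDiarmid's inequality,

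$$W_{\omega,r,z}\le\ell\sqrt{kdM_\omega}\tag{6}$$

except with probability $e^{-2d}$. There are at most $2^ke^{d/2}$ triples $(\omega,r,z)$, so w.h.p. (6) holds for all of them.

*Step 4: following a strategy.* Fix a table for which Steps 2 and 3 succeed, and fix any deterministic strategy. Its histories form a binary tree, and the values $\pi(\omega)$ sum to 1 on each level. Follow each target $T$ down its path to depth $t$, and *stop* it at the first $\omega$ with $T\notin\mathcal A_\omega$. A stopped target either meets $E_\omega$ or has $|D_{\omega,z}(T)|>\ell^{2/3}$ for some $z$.

Consider the first cause. At the root it affects at most $2kdp^{k-1}=o(p^k)$ targets. At a child $\omega'$ of $\omega$, by Cauchy–Schwarz and (5), it affects at most

$$\sum_{j\in E_{\omega'}}\deg_\omega(j)\le\sqrt{2kd\cdot kM_\omega}$$

targets. By (4), the sum over the tree is at most $t\,p^{k-\eta/4+o(1)}=o(p^k)$.

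For the second cause, let $D_z^*(T)$ be the value of $D_{\omega,z}(T)$ where $T$ stops, or at depth $t$ if it never stops. Each step changes this value by at most 1. Write $r(\omega)$ for the row asked at $\omega$. Expanding the square one step at a time gives

$$\sum_{T\in\mathcal T}D_z^*(T)^2\le t|\mathcal T|+2\sum_\omega W_{\omega,r(\omega),z},$$

where $\omega$ ranges over the nodes of depth less than $t$. By (4) and (6), the right side is $O(\ell)|\mathcal T|$. Hence only an $O(\ell^{-1/3})$ fraction of the targets have $|D_z^*(T)|>\ell^{2/3}$ for some $z$.

All but an $o(1)$ fraction of the targets therefore fit every history on their path. The pattern $z=(1,\dots,1)$ gives the lemma. ■

### Theorem 1

**Proof:**

Let $\varepsilon>0$ be small compared with all the gaps $n_i-n_{i-1}$.

*Lower bounds.* Fix a strategy and an index $i\le m$. Condition on the features $K$ of the target at positions outside $U_i$. Call a question *useful* if its row satisfies $K$. All other questions have negative answers, so the useful questions form a strategy for the target $T\setminus K$. By the last statement of Lemma 2, that target is uniform among the sets of type $(\theta_u)_{u\in U_i}$.

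For $n=n_i-\varepsilon$, the set $U_i$ is the unique maximizer of $f_n$. So Lemma 3 applies to the smaller type. Since it covers all strategies at once, it covers all values of $K$. Put $t_i=\lfloor(n_i-\varepsilon)\ell/\theta_{U_i}\rfloor$. W.h.p., for every $s\le t_i$, the first $s$ useful questions receive $\theta_{U_i}s\pm\ell^{2/3}$ positive answers.

Raising the number of positives from $n_{i-1}\ell$ to $(n_i-2\varepsilon)\ell$ therefore takes at least

$$\frac{(n_i-n_{i-1}-2\varepsilon-o(1))\,\ell}{\theta_{U_i}}$$

questions. These periods are disjoint for different $i$.

By Lemma 1, vetting needs $(n_{m+1}-\varepsilon)\ell$ positives. It thus passes through all $m$ periods, and asks at least $(n_{m+1}-n_m-\varepsilon)\ell$ further questions.

For identification take $i=m$, and note that $n_mg(U_m)=|U_m|$. The answer strings of length $t_m$ with $\theta_{U_m}t_m\pm\ell^{2/3}$ positives number

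$$p^{(n_m-\varepsilon)g(U_m)+o(1)}=o(p^{|U_m|}).$$

Given the table and $K$, an output made within $t_m$ useful questions is determined by their answers. So it is correct with probability $o(1)$. W.h.p. any later output comes after all $m$ periods. Letting $\varepsilon\to0$ gives both lower bounds.

*Upper bounds.* Put $n_0'=0$ and $n_i'=n_i+\varepsilon$. At the start of stage $i=1,\dots,m$, features have been *declared* for the positions outside $U_i$. The stage runs as follows.

- Draw and ask $\lceil(n_i'-n_{i-1}')\ell/\theta_{U_i}\rceil$ rows that satisfy the declared features.
- Choose uniformly a set $T'\in\mathcal T$ that contains the declared features and agrees with all answers.
- Declare the features of $T'$ at positions $U_i\setminus U_{i+1}$.

We analyze the run in which wrong declarations are corrected. It equals the real run until the first wrong declaration.

At the end of stage $i$, put $n=n_i'$. By the law of large numbers, w.h.p. the counts in (1) satisfy $a=n\ell+o(\ell)$ and $b_B=(1/\theta_B-1)n\ell+o(\ell)$ for all $B\subseteq U_i$. So (2) holds for these $B$.

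We also need a lower bound on the number of choices for $T'$. Let $B^*=U_{i+1}$. Condition on the rows asked and on the target's features outside positions $B^*$. The features at positions $B^*$ remain uniform over $M=\Theta(p^{|B^*|})$ possibilities. Group these possibilities by the answer string they produce.

As a function of that string, $\Lambda(B^*)$ sums to at most 1. So the groups of size less than $M\Lambda(B^*)/\ell$ contain at most $M/\ell$ possibilities in total. Hence w.h.p. there are at least $p^{f_n(B^*)-o(1)}$ choices for $T'$.

The set $B^*$ is the unique maximizer of $f_n$. By (2), w.h.p. the chosen $T'$ is a $B^*$-rival. Since $B^*$ does not separate equal filter factors, the declaration is then correct.

After stage $m$ the target is identified. To vet it, draw and ask rows satisfying $T$ until there are $\lceil(1/\lambda+\varepsilon)\ell\rceil$ positives in all. W.h.p. only the features of $T$ survive, and the closing step finishes. Both totals exceed the claimed ones by $O(\varepsilon)\ell$. ■

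### Lemma 4

**Proof:**

Put $D=a+b$. Take the prefix tree of the words with $a$ letters "positive" and $b$ letters "negative", with negative edges on the left. Any interval of leaves is a disjoint union of the leaf sets of at most $2D$ nodes, since the maximal such nodes number at most two per level.

We find the elements of $T$ in increasing order, while following the answers down this tree. Suppose that $r$ elements remain to be found. Let $\mathcal L'$ consist of the members of $\mathcal L$ that begin with the elements found so far. We maintain that the current node has at least $(2D)^r|\mathcal L'|$ leaves. This holds at the root.

Let $w_j$ count the members of $\mathcal L'$ whose next element is $j$. In increasing order, give each $j$ with $w_j>0$ its own interval of $(2D)^rw_j$ leaves below the current node. That interval contains all the leaves of some node $\nu_j$ with at least $(2D)^{r-1}w_j$ leaves.

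Let $j^*$ be the true next element. We walk to $\nu_{j^*}$ as follows. At a proper ancestor of $\nu_{j^*}$, let $Z$ be the set of those $j$ for which $\nu_j$ lies in the left subtree. Ask a row whose zeros on $J$ are exactly $Z$.

If $j^*\in Z$, the answer is negative. Otherwise every element of $Z$ lies above the elements already found and below $j^*$, so the answer is positive. In both cases the answer leads towards $\nu_{j^*}$.

The nodes $\nu_j$ have disjoint leaf sets, so reaching $\nu_{j^*}$ reveals $j^*$. It also restores the invariant. All the answers lie on one path of the tree, which gives both budgets. ■

### Theorem 2

**Proof:**

Put $n^*=\theta^k\tau$, so that $f_{n^*}([k])=R$. By Lemma 2, $f_{n^*}(B)$ is a convex function of $|B|$. The difference $f_{n^*}([k])-f_{n^*}(B)$ equals $k-\tau I_k$ at $|B|=0$, and $1-\tau I_1$ at $|B|=k-1$. Both values are at least $\beta$. Hence

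$$f_{n^*}(B)\le R-\beta\quad\text{for all }B\subsetneq[k].\tag{7}$$

In the notation of the proof of Lemma 2, $I_1=I(X_1;Y)$. Write this as the average divergence of the law of $X_1$ given $Y$ from its unconditional law. The term for $Y=1$ is $\theta^k\lambda$, and the other term is positive. So $I_1>\theta^k\lambda$, and therefore $\Phi\ge P>0$ when $\beta<1$.

The function $F$ is nondecreasing in each argument. It is also concave and homogeneous, and hence superadditive.

*Lower bounds.* By Lemma 1(a), we may count vetting as successful only when the survivors are exactly $T$. For a fixed table, each answer string then accounts for at most one success, in either task. If $\beta=1$, both claimed costs equal $k$, and counting all answer strings suffices.

Let $\beta<1$, take $\varepsilon>0$ small, and put $t=\lfloor(\tau-\varepsilon)\ell\rfloor$. By (7) and the strict monotonicity of $g$, Lemma 3 applies with $n=\theta^k(\tau-\varepsilon)$. So w.h.p. the first $t$ answers contain $\theta^kt\pm\ell^{2/3}$ positives. There are $p^{(\tau-\varepsilon)I_k+o(1)}$ such strings.

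For identification, allow $\lceil R\ell\rceil$ further questions. The extended strings number

$$p^{(\tau-\varepsilon)I_k+R+o(1)}=p^{k-\varepsilon I_k+o(1)}=o(|\mathcal T|).\tag{8}$$

So success has probability $o(1)$.

For vetting, allow $\lfloor(\Phi-3\varepsilon)\ell\rfloor$ further questions. Say that they receive $u\ell$ positive and $v\ell$ negative answers. By Lemma 1(a), apart from an event of probability $o(1)$, success requires $u\ge P-2\varepsilon$. Then $F(u,v)<R$, since otherwise the pair $(u+2\varepsilon,v)$ would contradict the minimality of $\Phi$. So there are at most $O(\ell)p^R$ possible continuations, and (8) applies again.

*Upper bounds.* The strategy has two phases. Below, $\delta>0$ is a small constant depending on $\varepsilon$.

*Phase 1.* Ask the first $t=\lceil(\tau+\varepsilon)\ell\rceil$ rows, with answers $y_1,\dots,y_t$. For $n=\theta^k(\tau+\varepsilon)$ and $B\ne\emptyset$, we have $f_n(B)<f_{n^*}(B)\le R$. By (2), w.h.p. at most $1+p^{R-\delta}$ members of $\mathcal T$ agree with the answers. We now choose a shortlist $J$.

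- If $\tau=(k-\beta)/I_k$, then $R=\beta$. Let $J$ be the union of those members.
- Otherwise $\tau=(1-\beta)/I_1$. Give feature $j$ the score
$$Z_j=\prod_{s\le t}\frac{\Pr(Y=y_s\mid X_1=x^s_j)}{\Pr(Y=y_s)}.$$
Let $J$ consist of the features with $Z_j\ge p^{1-\beta+\varepsilon I_1/2}$. For $j\in T$, the law of large numbers gives $\log Z_j=tI_1+o(\ell)$ w.h.p., so $j\in J$. For $j\notin T$ we have $\mathbb EZ_j=1$. So the expected size of $J\setminus T$ is at most $p^{\beta-\varepsilon I_1/2}$.

In both cases, w.h.p. $T\subseteq J$ and $|J|\le k+kp^{\beta-\delta}=o(\ln N)$. Any pattern on $J$ can therefore be drawn. Let $\mathcal L$ be the family of $k$-subsets of $J$ that agree with the answers.

*Phase 2.* For identification take $u=v=R/2$. For vetting take a pair $(u,v)$ that attains $\Phi$. Put $a=\lceil(u+\varepsilon)\ell\rceil$ and $b=\lceil(v+\varepsilon)\ell\rceil$. Superadditivity gives $\binom{a+b}a\ge p^{R+2\varepsilon-o(1)}$. So Lemma 4 finds $T$ within these budgets, which proves the bound for identification.

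For vetting, draw and ask rows satisfying all of $J$ until Phase 2 has received exactly $a$ positive answers. W.h.p. the two phases together have at least

$$(\theta^k\tau+P+\varepsilon)\ell=\big((1-\beta)/\lambda+\varepsilon\big)\ell$$

positives. Entries outside $T$ in Phase 1 are independent of that phase's answers. Entries outside $J$ in Phase 2 are fresh. So the expected number of survivors outside $J$ is at most $p^{\beta-\varepsilon\lambda}$. W.h.p. only $o(\ln N)$ features survive, and the closing step applies. The total is $(\tau+\Phi+3\varepsilon)\ell+O(1)$ questions at most. ■

### Theorem 3

**Proof:**

Put $L=\ln N$ and $\rho=p/(k^2L)\ge C_0$. Throughout, $C_0$ is sufficiently large in terms of $\theta$.

*Lower bound.* It suffices to treat the two terms of $Q$ separately. By (3), except with probability $0.01$, vetting requires the survivors to be exactly $T$. There are $\binom pk\ge p^{k/2}$ targets. Counting answer strings shows that $(k/4)\log p$ questions succeed with probability at most $p^{-k/4}+0.01$.

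For the other term, let $a=\lfloor(\log\rho)/(2\lambda)\rfloor\ge1$. Then $p\theta^a\ge k^2L\sqrt\rho$. By Chernoff's bound, every $a$ distinct rows have $(1\pm\frac1{2k})p\theta^a$ common features, except with probability

$$2e^{aL-L\sqrt\rho/12}\le0.01.$$

This number of features exceeds $k$, so vetting needs at least $a$ positive answers.

Fix such a table and a deterministic strategy. The times of the first $a$ positive answers determine the corresponding rows. A uniform target lies in their common features with probability at most $((1+\frac1{2k})\theta^a)^k\le\sqrt e\,\theta^{ak}$. For $t\le a\theta^{-k}/20$, the probability of receiving $a$ positives within $t$ questions is therefore at most

$$\binom ta\sqrt e\,\theta^{ak}\le\sqrt e\,(e/20)^a<\tfrac14 .$$

Since $a=\Theta(\log\rho)$, this gives the first term of $Q$.

*Upper bound.* Let $S$ be the set of survivors, and put $s=|S|$. While $s>c_1L$, set

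$$w=\lceil\theta s+c_2\sqrt{Ls}\rceil,$$

where $c_2>0$ is a small constant depending on $\theta$, fixed before $C_0$. Draw and ask rows that satisfy exactly $w$ features of $S$, until one is positive. Call this a round.

We have $w/s-\theta\le2c_2\sqrt{L/s}$. For small $c_2$ this gives $w\le(1+\theta)s/2$, so $s$ falls geometrically from round to round.

The relative entropy of $w/s$ from $\theta$, in natural units, is at most $(w/s-\theta)^2/(\theta(1-\theta))$. By the estimate for binomial coefficients, a fresh row has the required property with probability at least

$$\frac1{s+1}\exp\Big(-\frac{4c_2^2L}{\theta(1-\theta)}\Big)\ge N^{-1/2}.$$

A drawn row satisfies a uniform $w$-subset of $S$. Also $k\le L/C_0\le(c_2/2)\sqrt{Ls}$. So the row is positive with probability

$$\frac{\binom wk}{\binom sk}\ge\Big(\frac{w-k}s\Big)^k\ge\Big(\theta+\frac{c_2}2\sqrt{L/s}\Big)^k\ge\theta^k\Big(1+\frac{c_2}2\sqrt{k^2L/s}\Big).$$

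There are $O(\log\rho)$ rounds with $s\ge k^2L$, each of expected length at most $\theta^{-k}$. The expected lengths of the other rounds are bounded by a geometric series with sum $O(\theta^{-k})$.

Once $s\le c_1L$, every pattern on $S$ can be drawn. Binary search finds the elements of $T$ in increasing order with at most $k\lceil\log p\rceil$ questions. The closing step then vets the target.

The expected number of questions is $O(Q)$. Since $Q\le N^{1/4}$, the expected number of rows read is $O(N^{3/4})$. Applying Markov's inequality to both quantities gives success within $CQ$ questions with probability at least $0.9$. ■
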